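\documentclass[11pt,a4paper]{amsart}

\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{array}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{openproblem}{Open Problem}

\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\Conn}{\mathrm{Conn}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\iO}{i\mathcal{O}}
\newcommand{\cin}{c_{\mathrm{in}}}
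\newcommand{\cout}{c_{\mathrm{out}}}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}

\title[Machine-Independent Hardness of Description Reconfiguration]{Machine-Independent PSPACE-Hardness of Description Reconfiguration from Cryptographic Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The programs of one length that print a given string within a deadline form a graph under single bit flips.
Myrisiotis (arXiv, 2026) built universal machines for which it is $\PSPACE$-complete to decide whether two programs are connected in this graph, and asked whether this holds independently of the machine.
We prove $\PSPACE$-completeness, under randomized many-one reductions, for every adjunction-universal machine, that is, every machine that efficiently runs each other machine behind a prefix.
The proof has three assumptions: subexponentially secure indistinguishability obfuscation, subexponential hardness of discrete logarithms, and the existence of a suitable incompressible encoding.
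The third assumption is not standard.
We prove that it holds relative to a random oracle, and that relative to a random oracle the first two alone give $\PSPACE$-hardness for every adjunction-universal machine.
In the other direction, if $\Ptime=\NP$, then some adjunction-universal machine has a polynomial-time connectivity problem.
An unconditional proof of machine-independent hardness would therefore show that $\Ptime=\NP$ implies $\Ptime=\PSPACE$, and it could not relativize.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Time-bounded Kolmogorov complexity keeps one number from the set of fast programs for a string, namely their least length.
Myrisiotis \cite{Myr26} studies the shape of that set.
Given a machine $V$, a target $x$, a length $N$ and a deadline $t$, the \emph{fiber} is the subgraph of the $N$-dimensional cube induced by the programs that print $x$ within $t$ steps.
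The language $\Conn(V)$ asks whether two given programs are connected in a fiber, with the deadline in unary.

The machines of interest are \emph{adjunction-universal}.
Such a machine $V$ assigns a code $\enc M_V$ to every \emph{source machine} $M$, and on the program $\enc M_Vz$ it computes $M(z)$ with polynomial overhead.
These programs are its \emph{mandatory descriptions}.
Adjunction is the hypothesis of the invariance theorem, which makes description length a property of strings rather than of machines.
Open Problem~1 of \cite{Myr26} asks for a corresponding theorem about fibers: is $\Conn(V)$ $\PSPACE$-complete for every such $V$?
The question is posed for machines satisfying the \emph{reference conditions}, which add a requirement that places no restriction on the fibers.

The hardness proofs of \cite{Myr26} use machines designed to isolate the mandatory descriptions of one source from the rest of the fiber.
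An arbitrary machine may do the opposite and spend its other programs on bridges between the components that a reduction is trying to keep apart.
It can read the code of the source, and it has polynomially more time than the source.
The counting arguments of \cite[Section 4]{Myr26} do not exclude such bridges, since a hard instance has very large components and a bridge between two of them needs only about $N$ programs.

We show that the obstruction to building these bridges is computational.
If $\Ptime=\NP$, a machine can build enough of them to make connectivity easy.
Under cryptographic assumptions, connectivity is $\PSPACE$-hard under randomized reductions whatever the machine does.

\subsection{Our Results}

Table~\ref{tab:results} lists the results with their hypotheses.
In it, iO and DL stand for subexponentially secure indistinguishability obfuscation and subexponential hardness of discrete logarithms.
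Hardness refers to randomized polynomial-time many-one reductions with exponentially small one-sided error.

\begin{table}[ht]
\caption{Results and hypotheses. Here $V$ ranges over adjunction-universal machines.}\label{tab:results}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.33\linewidth}>{\raggedright\arraybackslash}p{.44\linewidth}l@{}}
\toprule
Hypotheses & Conclusion & Statement\\
\midrule
iO, DL, incompressible encoding & $\Conn(V)$ is $\PSPACE$-complete for every $V$. & Theorem~\ref{thm:main}\\
Random oracle & An incompressible encoding exists. & Theorem~\ref{thm:encoding}\\
iO, DL, random oracle & $\Conn(V)$ is $\PSPACE$-hard for every $V$. & Theorem~\ref{thm:oracle}\\
$\Ptime=\NP$ & $\Conn(V)\in\Ptime$ for some $V$. & Theorem~\ref{thm:easy}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\emph{Hardness on every machine.}}
An \emph{incompressible encoding} represents any message by a slightly longer codeword that decodes quickly.
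No sampler within a given polynomial time bound prints the codeword much more often than blind guessing would.
The encoder may use more time than the sampler, while the decoder is fixed in advance (Definition~\ref{def:encoding}).

\begin{theorem}[Informal; Theorem~\ref{thm:main}]\label{thm:preview-main}
Assume iO, DL and an incompressible encoding.
For every adjunction-universal machine $V$, the language $\Conn(V)$ is $\PSPACE$-complete under randomized many-one reductions.
On no-instances, with high probability, the two programs stay disconnected even if a path may insert and delete bits and exceed their length $N$ by $N^{\Omega(1)}$.
\end{theorem}

\paragraph{\emph{Removing the third assumption with a random oracle.}}
The first two assumptions are standard in cryptography.
For the third we give a construction from a random function, with no trapdoor and no further assumption.

\begin{theorem}[Informal; Theorems~\ref{thm:encoding} and~\ref{thm:oracle}]\label{thm:preview-oracle}
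With probability one over a random oracle, an incompressible encoding exists.
If iO and DL hold without the oracle, then with probability one every adjunction-universal oracle machine has a connectivity language that is hard for ordinary $\PSPACE$, under randomized many-one reductions that query the oracle.
\end{theorem}

\paragraph{\emph{An easy machine when $\Ptime=\NP$.}}
The last result explains why the first two are conditional.

\begin{theorem}[Informal; Theorem~\ref{thm:easy} and Corollary~\ref{cor:barrier}]\label{thm:preview-easy}
If $\Ptime=\NP$, then some machine $V$ satisfying the reference conditions has $\Conn(V)\in\Ptime$.
Hence Open Problem~1 of \cite{Myr26} has a negative answer if $\Ptime=\NP\ne\PSPACE$, and it has a negative answer relative to an oracle.
\end{theorem}

\subsection{Our Techniques}

\paragraph{\emph{Turning a bridge into an attack.}}
We choose a target almost as long as its programs, with an excess of $O(\ell)$ bits for a parameter $\ell$.
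If the target is incompressible, its whole fiber has $2^{O(\ell)}$ vertices, including every program that $V$ adds.
A graph search from one endpoint then lists its entire component in time $2^{O(\ell)}$.
It therefore suffices to give two endpoints that are joined by mandatory descriptions on yes-instances, and such that one cannot be computed from the other in that time on no-instances.

\paragraph{\emph{Carrying an opening along a computation.}}
We attach a Pedersen commitment to every configuration of a reversible computation in space $\ell$.
An obfuscated circuit outputs these commitments, together with the difference between the openings at consecutive configurations.
A mandatory description holds a configuration and a shifted opening of its commitment, and it prints a commitment to the shift.
Adding the published difference moves it to the next configuration without changing its output.
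The addition can be done one bit at a time with $O(\ell)$ extra bits, although the opening is much longer.

If the two end configurations lie on different computation paths, we replace the openings along one path by alternative openings, one configuration at a time.
The circuit computes the same function before and after this process.
An algorithm that finds the true opening at the far endpoint would therefore also find an alternative one, and that yields a discrete logarithm.

\paragraph{\emph{Storing the circuit incompressibly.}}
The obfuscated circuit must be stored in the program and in the target, and it is a redundant string.
A machine that compressed it would gain enough spare bits to defeat the size bound on the fiber.
We store an incompressible encoding of it instead.
With a random oracle, the decoder is a shift register with symbols of logarithmic length.
The encoder reverses each shift by exhaustive search over one symbol, which takes polynomially more time than $V$ has.
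A charging argument shows that every order of oracle queries gives a faster algorithm almost no advantage over guessing the codeword.

\paragraph{\emph{Routing large components to a hub.}}
When $\Ptime=\NP$, a machine can mark a sparse set of programs that meets every large component, and route the marked programs to a hashed location depending only on their output.
A program on a route recovers that output by solving an $\NP$ search problem.
All large components of a fiber then merge, and the small ones can be searched directly.

\subsection{Other Related Work}

\paragraph{\emph{Descriptions and in-place computation.}}
The model and the hardness of particular machines are due to Myrisiotis \cite[Corollary 3.24 and Theorems 5.4 and 6.2]{Myr26}.
We reuse the selector bit, the cube coloring and the two mode bits of \cite[Lemma 5.1 and Theorem 5.2]{Myr26}.
Cook, Ghentiyala, Mertz, Pyne and Sheffield \cite{CGMPS25} invert permutations computable in place by searching components that are small on average, an argument that goes back to catalytic computation \cite{BCKLS14}.
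Our search of a fiber follows the same principle.
They also use hypercube routing with an oracle in the polynomial hierarchy to compute functions in place.
That is the closest precedent for Section~\ref{sec:easy}, where we have only two extra bits and must serve all deadlines at once.
Randomized bit-fixing routes come from Valiant and Brebner \cite{VB81}.

\paragraph{\emph{Hardness from obfuscation.}}
Bitansky, Paneth and Rosen \cite{BPR15} obtain hard exponentially long directed paths from obfuscation, and succinct randomized encodings \cite{BGLPT15} also use hybrid arguments that follow a long computation.
Here the paths are undirected, and their vertices have no room for separate authentication tags.
We combine punctured programming \cite{SW14}, Pedersen commitments \cite{Ped91}, Okamoto's two-openings argument \cite{Oka92}, and edge differences as in the Benaloh--Rudich secret-sharing scheme for connectivity (see \cite{Bei11}).
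For $\NP$-hardness of problems about description length, cryptographic assumptions are used by Huang, Ilango and Ren \cite{HIR23}, and a random oracle by Ilango \cite{Ila23}.

\paragraph{\emph{Incompressible encodings.}}
Encodings of this kind are studied by Damg{\aa}rd, Ganesh and Orlandi \cite{DGO19} and by Moran and Wichs \cite{MW20}, who construct them from public-key assumptions in idealized models or with a common random string.
Our definition is a variant of theirs.
It asks for a very small additive loss, but allows the encoder more time than the adversary, as in encodings from delay functions \cite{BBBF18}.
Ball and Guan \cite{BG26} construct incompressible strings from derandomization assumptions; we also need the string to decode quickly to a prescribed message.

\subsection{Discussion}

The positive answer has two limitations.
Its reductions are randomized, or deterministic with polynomial advice.
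Without an oracle it also needs an incompressible encoding, which we do not derive from a standard assumption.
Replacing the oracle of Section~\ref{sec:oracle} by a concrete hash function gives a candidate, but not a proof.
For their own notion, Moran and Wichs rule out black-box security proofs from standard assumptions in the plain model \cite{MW20}.

An unconditional answer in either direction would settle an open question of complexity theory.
A negative answer separates $\Ptime$ from $\PSPACE$.
By Corollary~\ref{cor:barrier}, a positive answer shows that $\Ptime=\NP$ implies $\Ptime=\PSPACE$.

\subsection{Open Problems}

Each limitation leaves a question.

\begin{openproblem}
Do standard cryptographic assumptions alone, without an oracle, make $\Conn(V)$ $\PSPACE$-hard for every adjunction-universal $V$?
\end{openproblem}

\begin{openproblem}
Can the reduction of Theorem~\ref{thm:main} be made deterministic and uniform under a plausible assumption?
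\end{openproblem}

\subsection*{AI Disclosure}

This paper, including its proofs, was produced by the AI system Claude.

\subsection{Paper Organization}

Section~\ref{sec:prelim} states the model and the assumptions.
Section~\ref{sec:openings} hides an opening behind a space-bounded computation, and Section~\ref{sec:reduction} turns this into the reduction.
Section~\ref{sec:oracle} proves the random-oracle results.
Section~\ref{sec:easy}, which is independent of Sections~\ref{sec:openings}--\ref{sec:oracle}, constructs the easy machine.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, and $[B]$ denotes $\{0,\ldots,B-1\}$.

\subsection{Machines, Fibers, and Reductions}

We use the deterministic multitape machines of \cite[Section 2.2]{Myr26}, always with empty auxiliary input.

\begin{definition}[Adjunction and fibers]
A machine $V$ is \emph{adjunction-universal} if from every machine $M$ one can compute in polynomial time a string $\enc M_V$ with the following property.
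If $M(z)$ diverges, so does $V(\enc M_Vz)$.
If $M(z)$ halts in $T$ steps, then $V(\enc M_Vz)$ halts with the same result within a fixed polynomial in $T+|z|+|\enc M_V|$.

The \emph{fiber} $\mathcal F_V(x,N,t)$ has as vertices the programs of length $N$ on which $V$ halts with output $x$ within $t$ steps, and its edges are single bit flips.
The \emph{edit graph} $\mathcal E_V(x,N,t)$ has all such programs of length at most $N$, and its edges are single flips, insertions and deletions.
The language $\Conn(V)$ consists of the tuples $(x,1^t,\pin,\pout)$ such that $\pin$ and $\pout$ are connected vertices of $\mathcal F_V(x,|\pin|,t)$.
\end{definition}

Relative to an oracle, both $V$ and $M$ may query it.
Hardness for all adjunction-universal machines includes those satisfying the reference conditions, and the next fact gives the converse passage.

\begin{fact}[{\cite[Proposition 3.22 and Lemma 3.25]{Myr26}}]\label{fact:source}
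For every adjunction-universal $V$, the language $\Conn(V)$ lies in $\PSPACE$, and some machine satisfying the reference conditions has exactly the same fibers as $V$.
\end{fact}

Our reductions have the following form.

\begin{definition}[Robust hardness]\label{def:robust}
The language $\Conn(V)$ is \emph{robustly $\PSPACE$-hard} if for every $L\in\PSPACE$ there are $\epsilon>0$ and a randomized polynomial-time algorithm that maps $y$ to a tuple $(x,1^t,\pin,\pout)$, with programs of a common length $N$, such that:
\begin{enumerate}
\item if $y\in L$, the tuple always lies in $\Conn(V)$;
\item if $y\notin L$, the probability that $\pin$ and $\pout$ are connected vertices of $\mathcal E_V(x,N+\lfloor N^\epsilon\rfloor,t)$ is less than $2^{-|y|}$.
\end{enumerate}
\end{definition}

Such an algorithm is a randomized many-one reduction to $\Conn(V)$.
By a union bound, one choice of its coins is correct for all inputs of a given length.
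We reduce from reachability in a reversible computation.

\begin{fact}[Reversible simulation; \cite{Ben89}]\label{fact:reversible}
For every $L\in\PSPACE$ there is a polynomial-time map $y\mapsto(1^\ell,F,\cin,\cout)$ with $\ell\ge3|y|+3$ and the following properties.
The circuit $F$ computes a partial injection from $\zo^\ell$ to itself, and $\cin$ is not in its image.
Moreover, $y\in L$ if and only if $\cout$ occurs in the sequence $\cin,F(\cin),F(F(\cin)),\ldots$.
\end{fact}

Here $F$ is the step map, on padded configurations, of a reversible polynomial-space machine that clears its work tapes before halting.

\subsection{Cryptographic Assumptions}

Two ensembles indexed by $\ell$ are \emph{indistinguishable} if, for all large $\ell$, circuits of size $2^{\ell^2}$ tell them apart with advantage at most $2^{-\ell^2}$.
This is nonuniform subexponential security, with the usual security parameter set to a large enough power of $\ell$.

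\begin{assumption}[DL]\label{as:dl}
A randomized polynomial-time algorithm maps $1^\ell$ to a group $G$, its prime order $q$ and a generator $g$.
The bit length of $q$ is a fixed polynomial $n=n(\ell)$, group elements have unique representations, and group operations take polynomial time.
For all large $\ell$ and uniform $\delta\in\Z_q$, no circuit of size $2^{\ell^2}$ computes $\delta$ from $(G,q,g,g^\delta)$ with probability above $2^{-\ell^2}$.
\end{assumption}

\begin{assumption}[iO]\label{as:io}
A randomized polynomial-time algorithm maps $1^\ell$ and a circuit $C$ to a circuit $\iO(C)$ that computes the same function.
Whenever two polynomial-size circuit families have equal sizes and compute the same functions, their obfuscations are indistinguishable.
\end{assumption}

Jain, Lin and Sahai \cite{JLS22} construct subexponentially secure obfuscation from subexponential forms of three well-studied assumptions.
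One of them, the decision linear assumption in prime-order groups, also implies hardness of discrete logarithms.

\begin{fact}[Puncturable pseudorandom functions; \cite{HILL99,GGM86,BW13}]\label{fact:prf}
Under Assumption~\ref{as:dl}, for every polynomial output length there is a polynomial-time keyed function on $\zo^\ell$ with the following property.
A key and a point $c$ efficiently determine a \emph{punctured key}, which evaluates the function at all points other than $c$.
For every $c$ and a random key, the value at $c$ is indistinguishable from uniform given the punctured key.
\end{fact}

The third hypothesis of the main theorem is that the following object exists.

\begin{definition}[Incompressible encoding]\label{def:encoding}
An \emph{incompressible encoding} consists of a polynomial-time function $\Dec$ and randomized polynomial-time algorithms $\Enc_1,\Enc_2,\ldots$ with the following property.
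Let $\kappa\ge1$ be an integer, and let $A$ be a uniform randomized algorithm that runs for at most $\ell^\kappa$ steps on input $1^\ell$.
For all large $\ell$ and every nonempty $m$ with $|m|\le\ell^\kappa$, with probability at least $1-2^{-\ell/2}$ the string $E=\Enc_\kappa(1^\ell,m)$ satisfies both of these conditions:
\begin{enumerate}
\item[(E1)] $\Dec(E)=m$ and $|E|\le|m|+5\ell$;
\item[(E2)] over the coins of $A$, the output of $A(1^\ell)$ begins with $E$ with probability at most $2^{5\ell-|E|}$.
\end{enumerate}
\end{definition}

\section{Openings Hidden Behind a Computation}\label{sec:openings}

This section uses Assumptions~\ref{as:dl} and~\ref{as:io}.
Fix $L\in\PSPACE$, and let $(1^\ell,F,\cin,\cout)$ be the instance that Fact~\ref{fact:reversible} assigns to $y$.

Sample $(G,q,g)$ and $h=g^\delta$ with $\delta$ uniform, and define a homomorphism
\[
\pi:\Z\times\Z_q\to G,\qquad\pi(b,v)=h^bg^v.
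\]
We call $a$ an \emph{opening} of $\pi(a)$.
The element $\tau=(1,-\delta)$ lies in the kernel of $\pi$.

Put $B=2^{5\ell}$, and let $S:\zo^\ell\to[B]\times\Z_q$ be a puncturable pseudorandom function with a random key.
Its second coordinate is obtained by reducing $n+\ell^2$ output bits modulo $q$, which adds a statistical error of at most $2^{-\ell^2}$.
The \emph{table} of a function $S':\zo^\ell\to\Z\times\Z_q$ is
\[
\Tab[S'](c)=\bigl(\pi(S'(c)),\;S'(F(c))-S'(c)\bigr),
\]
with second entry zero when $F(c)$ is undefined.
Let $\Pi$ be an obfuscation of the circuit that computes $\Tab[S]$ from the key.
That circuit and the circuits in the next proof are padded to one polynomial size, and they write integers in a common format of $5\ell+2$ bits.
The \emph{message} is
\[
m=(G,q,g,h,\Pi).
\]

If $y\in L$, summing differences along the computation converts $S(\cout)$ into $S(\cin)$ in time $2^{O(\ell)}$.
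Otherwise no algorithm of that cost can do so.

\begin{lemma}[The far opening is hidden]\label{lem:hidden}
For every constant $C$ and every sufficiently long $y\notin L$, a randomized circuit of size $2^{C\ell}$ that receives $m$ and $S(\cout)$ outputs a list containing $S(\cin)$ with probability at most $2^{-3\ell}$.
\end{lemma}

\begin{proof}
Let $\eta_0$ be the probability that the list contains $S(\cin)$, and $\eta_1$ the probability that it contains $S(\cin)+\tau$.

\emph{The alternative opening is rarely listed.}
Given $(G,q,g,h)$, one can choose the key, build $\Pi$ and run the circuit without knowing $\delta$.
Subtract $S(\cin)$ from each list entry, and for each result $(b,v)$ test whether $g^{-v}=h$.
This finds $\delta$ with probability at least $\eta_1$, using size $2^{O(\ell)}$.
Hence $\eta_1\le2^{-\ell^2}$.

\emph{The hybrid tables.}
To compare $\eta_0$ with $\eta_1$, fix the group and $\delta$.
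Since $F$ is injective and $\cin$ has no preimage, the iterates of $\cin$ form a simple path $c_0=\cin,c_1,\ldots,c_k$ with $k<2^\ell$.
No step of $F$ enters or leaves this path, and $\cout$ is not on it.
For $0\le i\le k+1$, obtain $S_i$ from $S$ by adding $\tau$ at $c_0,\ldots,c_{i-1}$.
Then
\begin{equation}\label{eq:ends}
S_0=S,\qquad\Tab[S_{k+1}]=\Tab[S],\qquad S_{k+1}(\cin)=S(\cin)+\tau.
\end{equation}

For $0\le i\le k$, let $S_{i,\rho}$ be $S_i$ with its value at $c_i$ replaced by $\rho$.
Define a circuit $C_{i,\rho}$ that stores the entries of $\Tab[S_{i,\rho}]$ at $c_i$ and, if $i\ge1$, at $c_{i-1}$.
On any other input $c$, it computes $\Tab[S](c)$ from the key punctured at $c_i$.
This is possible because neither $c$ nor $F(c)$ equals $c_i$.
It agrees with $\Tab[S_{i,\rho}](c)$ because $\pi(\tau)=1$ and because, when $F(c)$ is defined, $\tau$ was added at both of $c,F(c)$ or at neither.
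So $C_{i,\rho}$ has polynomial size and computes $\Tab[S_{i,\rho}]$.
Put
\[
X_i(\rho)=\bigl(\iO(C_{i,\rho}),\;S(\cout),\;S_{i,\rho}(\cin)\bigr).
\]
With $\delta$ and the relevant configurations as advice, this triple is efficiently generated from $\rho$ and the punctured key.

\emph{Moving along the path.}
Let $\rho$ be uniform in $[B]\times\Z_q$.
By Fact~\ref{fact:prf}, circuits of size $2^{O(\ell)}$ have advantage $O(2^{-\ell^2})$ between $X_i(S(c_i))$ and $X_i(\rho)$, and likewise between $X_i(\rho+\tau)$ and $X_i(S(c_i)+\tau)$.
The statistical distance between $\rho$ and $\rho+\tau$ is $1/B$.

Next, $S_{i,S(c_i)}=S_i$ and $S_{i,S(c_i)+\tau}=S_{i+1}$.
For $i<k$, the triples $X_i(S(c_i)+\tau)$ and $X_{i+1}(S(c_{i+1}))$ thus obfuscate equivalent circuits and agree in their other entries, so they are indistinguishable.
By \eqref{eq:ends}, the same reasoning makes $X_0(S(c_0))$ and $X_k(S(c_k)+\tau)$ indistinguishable, respectively, from
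\[
\bigl(\Pi,S(\cout),S(\cin)\bigr)\qquad\text{and}\qquad\bigl(\Pi,S(\cout),S(\cin)+\tau\bigr).
\]

Consider the test that computes the list from the first two entries of a triple and checks whether it contains the third.
It has size $2^{O(\ell)}$.
Summing its advantages over all steps, and averaging over the group and $\delta$, gives
\[
\eta_0\le\eta_1+2^\ell/B+O(2^{\ell-\ell^2})\le2^{-3\ell}.\qedhere
\]
\end{proof}

\section{Hardness on Every Machine}\label{sec:reduction}

We keep the notation of Section~\ref{sec:openings} and fix an incompressible encoding.
Throughout, $\ell$ is sufficiently large.

\subsection{The Source Machine}

The source $M$ parses its input as
\[
1^\ell\,0\,\sigma\,R_0\,R_1\,z\,E.
\]
The \emph{payload} $z$ has $n(\ell)$ bits and is read as an integer, with position $1$ least significant.
The selector bit $\sigma$ makes the register $R_\sigma$ active, and the other register is ignored.
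A register has $8\ell+2$ bits and holds a tuple $(c,b,j,e,i,\beta)$.
Here $c\in\zo^\ell$ and $b\in[B]$, the numbers $j,i\le n$ occupy $\ell$ bits each, and $e,\beta$ are bits.
Using the active register, $M$ proceeds as follows.
\begin{enumerate}
\item Compute $\Dec(E)=(G,q,g,h,\Pi)$ and $\Pi(c)=(P,(d_1,d_2))$, with $d_2\in[q]$.
\item If $i\ge1$, replace bit $i$ of $z$ by $\beta$.
\item Replace the lowest $j$ bits of $z$ by the residue of $z-d_2+eq$ modulo $2^j$, and call the result $v$.
\item Print $E$ followed by the group element $h^bg^vP^{-1}$.
\end{enumerate}
On well-formed inputs, which are the only ones we use, $M$ runs in polynomial time.

Let $V$ be adjunction-universal, and let $E$ satisfy $\Dec(E)=m$.
For $c\in\zo^\ell$ and $a=(b,v)\in[B]\times\Z_q$, define
\[
p(c,a)=\enc M_V\,1^\ell\,0\,0\,R\,R\,v\,E,\qquad R=(c,b,0,0,0,0).
\]
These programs have a common length
\begin{equation}\label{eq:length}
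N\le|E|+n+18\ell.
\end{equation}
For $\xi\in\Z_q$, put $a_c=S(c)+(0,\xi)$, and let $x_\xi$ be $E$ followed by $g^\xi$.
For every $c$, the program $p(c,a_c)$ prints $x_\xi$.

\begin{lemma}[One computation step by bit flips]\label{lem:step}
If $F(c)=c'$, then $p(c,a_c)$ and $p(c',a_{c'})$ are joined by a path of single flips through programs $\enc M_Vu$ such that $M(u)$ prints $x_\xi$ in time polynomial in $N$.
\end{lemma}

\begin{proof}
Write $(R,z)$ for the program with selector $0$, both registers equal to $R$, and payload $z$.
We use two moves.

First, suppose that $(R,z)$ and $(R',z)$ both print $x_\xi$.
Rewrite the ignored register $R_1$ to $R'$, flip the selector, rewrite $R_0$, and flip the selector back.
Every intermediate program prints $x_\xi$.

Second, suppose that $(R,z)$ and $(R',z')$ both print $x_\xi$, that $R'$ has $i=0$, and that the payloads differ only at position $i_0$.
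Obtain $R''$ from $R'$ by setting $(i,\beta)=(i_0,z'_{i_0})$.
Under $R''$, both payloads are read as $z'$.
So $(R'',z)$ and $(R'',z')$ are adjacent programs for $x_\xi$, and two uses of the first move complete the path.

Now write $a_c=(b,v)$ and $a_{c'}=(b',v')$ with $v,v'\in[q]$.
By the definition of the table, $v'=v+d_2-eq$ for some bit $e$.
For $0\le j\le n$, let $z_j$ have the lowest $j$ bits of $v'$ and the remaining bits of $v$.
Then $z_j-d_2+eq\equiv v\pmod{2^j}$, so the program $((c,b,j,e,0,0),z_j)$ recovers $v$ in step~3 and prints $x_\xi$.
Consecutive payloads differ in at most one position, $z_0=v$, and $z_n=v'$.
The two moves therefore lead from $p(c,a_c)$ through these programs to $p(c',a_{c'})$.
\end{proof}

\subsection{The Reduction}

It remains to control the programs that are not mandatory.
The proof uses only their number and their running time.

\begin{theorem}[Machine-independent hardness; previewed in Theorem~\ref{thm:preview-main}]\label{thm:main}
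Suppose that Assumptions~\ref{as:dl} and~\ref{as:io} hold and that an incompressible encoding exists.
Then $\Conn(V)$ is robustly $\PSPACE$-hard for every adjunction-universal machine $V$.
In particular, it is $\PSPACE$-complete under randomized polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
Membership is Fact~\ref{fact:source}.
For hardness, fix $V$ and $L\in\PSPACE$.

\emph{Choosing the deadline before the encoder.}
Take $\kappa_1$ with $|m|\le\ell^{\kappa_1}$.
By \eqref{eq:length}, there is $\kappa_2$ such that $N+\ell\le\ell^{\kappa_2}$ for every $E$ satisfying (E1).
By adjunction, there is then a deadline $t=\ell^{\kappa_3}$ by which $V$ halts on all programs of Lemma~\ref{lem:step} and all programs $p(c,a_c)$, for every such $E$.

Define a sampler $A$ as follows.
On input $1^\ell$, it chooses a length uniformly from $[K]$, where $K$ is the least power of two above $\ell^{\kappa_2}$.
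It runs $V$ for $t$ steps on a uniform program of that length and prints the output, if there is one.
Take $\kappa\ge\kappa_1$ such that $A$ runs in time $\ell^\kappa$.
None of these choices depends on an encoder, so we may now choose $\Enc_\kappa$.

\emph{The query.}
On input $y$, the reduction samples $S$ and $m$ and computes $E=\Enc_\kappa(1^\ell,m)$.
If (E1) fails, it outputs a fixed element of $\Conn(V)$.
Otherwise it samples $\xi\in\Z_q$ uniformly and outputs
\[
(x_\xi,1^t,\pin,\pout),\qquad\pin=p(\cin,a_{\cin}),\quad\pout=p(\cout,a_{\cout}).
\]
If $y\in L$, Lemma~\ref{lem:step}, applied along the computation, shows that the output always lies in $\Conn(V)$.
From now on let $y\notin L$, and write $\mathcal E_\xi=\mathcal E_V(x_\xi,N+\ell,t)$.

\emph{The whole edit graph is small.}
Suppose that $E$ satisfies (E1) and (E2).
Let $W$ count the programs of length at most $N+\ell$ that print a string beginning with $E$ within $t$ steps.
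The sampler picks each of them with probability at least $2^{-N-\ell}/K$, and $K\le2^\ell$.
By (E2) and \eqref{eq:length},
\[
W\le K\,2^{N+\ell}\,2^{5\ell-|E|}\le2^{n+25\ell}.
\]
The $q\ge2^{n-1}$ targets $x_\xi$ are distinct, so the graphs $\mathcal E_\xi$ have disjoint vertex sets and average size at most $2^{25\ell+1}$.
By Markov's inequality, $\mathcal E_\xi$ has more than $2^{27\ell}$ vertices with probability at most $2^{1-2\ell}$.

\emph{A connection reveals the far opening.}
Consider the following \emph{explorer}, which receives only $m$ and $S(\cout)$.
It samples $E$ and $\xi$ as the reduction does, stopping if (E1) fails, and forms $x_\xi$ and $\pout$.
It runs breadth-first search in $\mathcal E_\xi$ from $\pout$ until it has found $2^{27\ell}$ vertices or exhausted the component.
For each vertex of the form $p(\cin,a)$, it lists $a-(0,\xi)$.

A vertex has polynomially many candidate neighbors, each tested by running $V$ for $t$ steps.
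The explorer is therefore a randomized circuit of size $2^{O(\ell)}$.
If $\mathcal E_\xi$ has at most $2^{27\ell}$ vertices and connects $\pin$ to $\pout$, the list contains $S(\cin)$.
By Lemma~\ref{lem:hidden}, this has probability at most $2^{-3\ell}$.

Altogether, the output programs are connected in the edit graph with probability at most
\begin{equation}\label{eq:error}
2^{-\ell/2}+2^{1-2\ell}+2^{-3\ell}\le2^{-\ell/3}<2^{-|y|}.
\end{equation}
Since $N^{1/\kappa_2}\le\ell$, Definition~\ref{def:robust} holds with $\epsilon=1/\kappa_2$.
The finitely many inputs that are too short for these estimates are handled by table lookup.
\end{proof}

\section{Incompressible Encodings from a Random Oracle}\label{sec:oracle}

Let $H$ be a uniformly random oracle.
We construct an encoding for which Definition~\ref{def:encoding} holds when the decoder, the encoders and the sampler all query $H$.

\subsection{A Shift Register}

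Fix positive integers $\ell,\alpha,w$, and put $\Sigma=\zo^\alpha$.
Disjoint parts of the oracle, indexed also by $(\ell,\alpha,w)$, supply independent random functions
\[
H_{r,i}:\Sigma^w\to\Sigma\qquad(r\in\zo^\ell,\ 1\le i\le2w).
\]
We call $r$ a \emph{salt}.
A \emph{chain} for $r$ and $u\in\Sigma^w$ is a sequence of symbols $s_{1-w},\ldots,s_{2w}$ whose \emph{windows} $W_i=(s_{i-w+1},\ldots,s_i)$ satisfy
\[
W_0=u,\qquad H_{r,i}(W_i)=s_{i-w}\quad(1\le i\le2w).
\]
One obtains $W_{i-1}$ from $W_i$ by prepending $H_{r,i}(W_i)$ and dropping the last symbol.
Thus $2w$ evaluations decode any last window $W_{2w}$ to a first window $W_0$.

The next lemma says that an algorithm with far fewer than $|\Sigma|$ queries can hardly do better than to guess the last window, even for many salts at once.

\begin{lemma}[Finding chains]\label{lem:chains}
Fix $u\in\Sigma^w$ and $J\ge1$ distinct salts.
Let a randomized algorithm make at most $Q\le2^{\alpha/2-1}$ queries to the functions $H_{r,i}$.
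The probability that, for each of the $J$ salts, it makes all $2w$ queries of some chain for $u$ is at most
\[
2\,(Q\,2^{-\alpha w})^J.
\]
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and never repeats a query.
In a successful run, select one fully queried chain for each salt.

\emph{Fresh and forced queries.}
Consider one selected chain, and call the evaluation of $H_{r,i}(W_i)$ query $i$.
With its answer, this query \emph{covers} the positions $i-w,\ldots,i$.
At any moment, a position is \emph{known} if it is at most $0$ or is covered by an earlier query of the chain.
Query $i$ is \emph{fresh} if some position of its window is unknown when it is made.
It is \emph{forced} if position $i-w$ is known when it is made.
A query may be both.
Let $X$ and $Y$ count the fresh and the forced queries of the chain.
The earliest query is fresh, so $X\ge1$.
We claim that
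\begin{equation}\label{eq:charge}
Y\ge w+(X-1)/2.
\end{equation}

Queries $1,\ldots,w$ are always forced.
We charge each fresh query $i<2w$ to a forced query with index above $w$.
If $i\le w$, choose an unknown position $j$ in its window, so that $1\le j\le w$.
Query $j+w$ covers $j$, so it comes later, and it is then forced.
Different fresh queries choose different positions, since $j$ is known from then on.
If $w<i<2w$, query $i+1$ covers the whole window of query $i$, so it comes later.
It is then forced, because position $i+1-w$ lies in that window.
Each query is charged at most once under each of the two rules, which proves \eqref{eq:charge}.

\emph{Predicting the forced answers.}
Fix a set $\mathcal T\subseteq\{1,\ldots,Q\}$ of times.
An observer follows the run and keeps a partial sequence of symbols for each of the $J$ salts, initially just $u$.
It \emph{accepts} a query to $H_{r,i}$ at $W$, with $r$ one of these salts, in two cases: the current time lies in $\mathcal T$, or its record for $r$ already contains all of window $i$ and that window equals $W$.
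If it accepts and has a record of position $i-w$, it predicts that symbol as the answer.
It then records the accepted window and the answer, and it stops if its records conflict.

Suppose that the run succeeds and that $\mathcal T$ is the set of times of the fresh queries of all selected chains.
By induction on time, the observer accepts exactly the queries of those chains, and its records are exactly their known positions.
It therefore makes one prediction for each forced query, and all are correct.
By \eqref{eq:charge}, there are at least $Jw+(|\mathcal T|-J)/2$ predictions.

For a fixed $\mathcal T$, each prediction concerns a new oracle value and is correct with conditional probability $2^{-\alpha}$.
A union bound over the sets $\mathcal T$ of size $J+k$ bounds the success probability by
\[
\sum_{k\ge0}Q^{J+k}\,2^{-\alpha(Jw+k/2)}
=(Q\,2^{-\alpha w})^J\sum_{k\ge0}(Q\,2^{-\alpha/2})^k
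\le2\,(Q\,2^{-\alpha w})^J.\qedhere
\]
\end{proof}

An algorithm that can afford to enumerate $\Sigma$ finds chains easily, and this gap gives the encoding.

\begin{theorem}[Incompressible encoding; previewed in Theorem~\ref{thm:preview-oracle}]\label{thm:encoding}
There are fixed oracle algorithms that form an incompressible encoding relative to $H$ with probability one.
\end{theorem}

\begin{proof}
The decoder parses its input as
\[
E=1^\ell\,0\,1^\alpha\,0\,1^k\,0\,r\,z,\qquad|r|=\ell,\quad|z|=\alpha w.
\]
It decodes the last window $z$ with salt $r$ and deletes the final $k$ bits of the result.
This takes time polynomial in $|E|$.

The encoder $\Enc_\kappa$ sets $\alpha=6\kappa\lceil\log\ell\rceil$ and pads $m$ with $k<\alpha$ zeros to a string $u\in\Sigma^w$.
It looks for a salt and a chain for $u$, and outputs the corresponding $E$.
For large $\ell$ we have $|E|\le\alpha w+3\ell\le|m|+5\ell$, so (E1) holds whenever it finds a chain.

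\emph{Many salts are usable.}
Fix $u$ and $r$.
Let $Z_0=\{u\}$, and let $Z_i$ be the set of windows that decoding step $i$ sends into $Z_{i-1}$.
One computes $Z_i$ from $Z_{i-1}$ with $2^\alpha|Z_{i-1}|$ evaluations, by trying every last symbol.
Given the earlier sets, $|Z_i|$ is a sum of independent indicators, one for each window, with total mean $|Z_{i-1}|$.
Its conditional variance is thus at most $|Z_{i-1}|$, and induction gives
\[
\mathbb E\,|Z_i|=1,\qquad\mathbb E\,|Z_i|^2\le i+1.
\]
Put $\lambda=2w+1$.
By the Cauchy--Schwarz inequality, $Z_{2w}$ is nonempty with probability at least $1/\lambda$.
By Markov's inequality, $\sum_i|Z_i|$ exceeds $2\lambda^2$ with probability at most $1/(2\lambda)$.
Call $r$ \emph{usable} for $m$ if $Z_{2w}$ is nonempty and that sum is at most $2\lambda^2$.
Since $2^\alpha$ is polynomial in $\ell$, one can test usability in polynomial time, and the test finds a chain when the salt is usable.

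Different salts are usable independently, each with probability at least $1/(2\lambda)$.
By the Chernoff bound, fewer than $2^\ell/(4\lambda)$ of them are usable with probability at most $\exp(-2^\ell/(16\lambda))$.
This is summable over all $\ell$ and all $m$ with $|m|\le\ell^\kappa$.
By the Borel--Cantelli lemma, almost surely every such $m$ has at least $2^\ell/(4\lambda)$ usable salts once $\ell$ is large.
The encoder tries $4\lambda\ell$ random salts and takes the first usable one.
It fails with probability at most $e^{-\ell}$.

\emph{Few salts are heavy.}
Fix an oracle sampler $A$, clocked to $\ell^\kappa$ steps, and fix $m$.
Let $\mu(r)$ be the probability, over the coins of $A$, that its output begins with a codeword for $m$ having the above parameters and salt $r$.
Call $r$ \emph{heavy} for $m$ if $\mu(r)>2^{2\ell-\alpha w}$.
If $r$ is not heavy, its codewords satisfy (E2), because $|E|\le\alpha w+3\ell$.

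Put $J=\ell^\kappa$ and $Q=3\ell^{2\kappa}$, so that $Q\le2^{\alpha/2-1}$ for large $\ell$.
Given distinct salts $r_1,\ldots,r_J$, run $A$ independently $J$ times, and decode the $z$ field of the $j$th output with salt $r_j$.
This uses at most $J(\ell^\kappa+2w)\le Q$ queries.
Treating all other parts of the oracle as internal randomness, Lemma~\ref{lem:chains} gives
\[
\mathbb E_H\prod_{j=1}^J\mu(r_j)\le2\,(Q\,2^{-\alpha w})^J.
\]
These $J$ salts are therefore all heavy with probability at most $2(Q\,2^{-2\ell})^J$.
There are at most $2^{\ell J}$ tuples of salts and fewer than $2^{J+1}$ messages.
So some message has $J$ heavy salts with probability at most $2^{J+2}(Q\,2^{-\ell})^J$, which is summable over $\ell$.

Almost surely, then, every message has fewer than $J$ heavy salts once $\ell$ is large.
The encoder fails or tries a heavy salt with probability at most $e^{-\ell}+4\lambda\ell J\,2^{-\ell}\le2^{-\ell/2}$.
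There are countably many pairs $(\kappa,A)$, so almost surely this holds for all of them.
\end{proof}

\subsection{Hardness Relative to the Oracle}

The obfuscated circuit never queries $H$.
The two cryptographic assumptions are therefore needed only in their ordinary form.

\begin{theorem}[Hardness with a random oracle; previewed in Theorem~\ref{thm:preview-oracle}]\label{thm:oracle}
Suppose that Assumptions~\ref{as:dl} and~\ref{as:io} hold.
With probability one over $H$, for every machine $V$ that is adjunction-universal relative to $H$, the language $\Conn(V^H)$ is robustly $\PSPACE$-hard.
Here $\PSPACE$ is the unrelativized class, and the reductions may query $H$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with the encoding of Theorem~\ref{thm:encoding}.
The source $M$ now queries $H$ in order to decode.
Only the appeal to Lemma~\ref{lem:hidden} needs a new justification, since the explorer also queries $H$.

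The explorer is determined by $L$, the description of $V$, the string used as $\enc M_V$, and finitely many exponents.
Fix any of the countably many choices of these data.
For $y\notin L$, let $\eta_y(H)$ be the probability that the explorer lists $S(\cin)$ when the oracle is $H$.
The message and $S$ are independent of $H$, and the explorer makes $2^{O(\ell)}$ queries.
Answering new queries at random and repeated queries consistently gives an oracle-free randomized circuit of size $2^{O(\ell)}$.
Lemma~\ref{lem:hidden} therefore gives $\mathbb E_H\,\eta_y(H)\le2^{-3\ell}$ for all long $y\notin L$.

By Markov's inequality, $\eta_y(H)>2^{-\ell}$ has probability at most $2^{-2\ell}$.
This is summable over $y$, because $\ell\ge3|y|$.
Almost surely, for every choice of the data, $\eta_y(H)\le2^{-\ell}$ for all but finitely many $y\notin L$.
The estimate \eqref{eq:error} remains true with $2^{-\ell}$ in place of $2^{-3\ell}$.
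\end{proof}

\section{An Easy Machine if P Equals NP}\label{sec:easy}

We now build a machine that joins all large components of each fiber.
Fix an adjunction-universal machine $U$, for example that of \cite[Definition 3.5]{Myr26}.
A program of the new machine has two mode bits followed by a \emph{body}.
In this section $n$ denotes the body length, and it exceeds a sufficiently large constant $n_0$.

\subsection{Routes}

We use the partition of the cube from \cite[Lemma 5.1]{Myr26}.
Let $K$ be the largest power of two with $2K-1\le n$, so that $K>n/4$.
Let $\mathrm{syn}:\zo^{K-1}\to\mathbb F_2^{\log K}$ be the linear map whose columns are all the nonzero vectors.
Write a body as $(u,v,b,w)$, where $|u|=|v|=K-1$ and $b$ is a selector bit.
Its \emph{class} is $\mathrm{syn}(u)$ if $b=0$ and $\mathrm{syn}(v)$ if $b=1$.
Every body $z$ has a neighbor in every class $\gamma$, obtained by flipping a suitable bit of the selected register or any bit of the other one.
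Let $z^\gamma$ be the first such neighbor.

The \emph{hubs} of class $\gamma$ are the bodies with $b=0$ and $\mathrm{syn}(u)=\mathrm{syn}(v)=\gamma$.
They form an affine space of size $2^n/(2K^2)\ge2^n/n^2$.
The \emph{route} from $z$ to a hub $y$ of class $\gamma$ starts at $z^\gamma$ and copies the bits of $y$ one at a time, from left to right within each field.
If the initial selector is $0$, it copies $v$ and $w$, sets $b=1$, copies $u$, and sets $b=0$.
Otherwise it copies $u$, sets $b=0$, and copies $v$ and $w$.
The route has at most $2n$ points, all in class $\gamma$, and consecutive points are equal or adjacent.

\begin{lemma}[Low congestion]\label{lem:congestion}
For every body $r$ and a uniform hub $y$ of class $\gamma$,
\[
\sum_{z\in\zo^n}\Pr[\text{the route from $z$ to $y$ contains $r$}]\le4n^4.
\]
\end{lemma}

\begin{proof}
Fix the initial selector and a step number, in one of at most $4n$ ways.
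The point at that step agrees with $y$ on a fixed set $I$ of nonselector coordinates, and with $z^\gamma$ on the other nonselector coordinates.
At most $2^{|I|}$ starting points are compatible with $r$, and each equals $z^\gamma$ for at most $n$ bodies $z$.
The hub agrees with $r$ on $I$ with probability at most $n^22^{-|I|}$.
The product of these bounds is $4n^4$.
\end{proof}

Programs are admitted in stages.
For $j\ge0$, put $T_j=n^{2^j}$, and let $f_j(z)$ be the output of $U(z)$ if $U$ halts with a string within $T_j$ steps.
Call $z$ \emph{$j$-large} if $f_j(z)$ is defined and the component of $z$ in $\mathcal F_U(f_j(z),n,T_j)$ has at least $n^{42}$ vertices.
Its \emph{ball} then consists of the first $n^{42}$ vertices found by breadth-first search from $z$.

Give each stage $j<\lceil\log n\rceil$ its own set of $R=\lfloor n/(4\lceil\log n\rceil)\rfloor$ classes.
There are enough classes, and $R\ge n/(5\log n)$.
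A \emph{seed} for stage $j$ specifies two hash functions for each of its classes, drawn independently from pairwise independent families of affine maps.
The first \emph{marks} each body with probability $\rho$, a power of two with $n^{-30}/2<\rho\le n^{-30}$.
The second assigns a hub of the class to each string of length at most $T_j$.
A seed has length polynomial in $T_j$.

Within a class, a body $z$ is \emph{active} if it is $j$-large and marked, and its route leads to the hub assigned to $f_j(z)$.
That route is \emph{private} if it meets no route of an active body $z'$ of the class with $f_j(z')\ne f_j(z)$.
A class \emph{serves} a $j$-large body if the ball of that body contains an active body with a private route.
A seed is \emph{good} if every $j$-large body is served by more than half of the $R$ classes.

\begin{lemma}[Good seeds]\label{lem:seeds}
Every stage $j<\lceil\log n\rceil$ has a good seed.
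\end{lemma}

\begin{proof}
Choose the seed at random, and fix a $j$-large body and a class.
By Chebyshev's inequality, the ball has no marked body with probability at most $1/(\rho n^{42})\le2n^{-12}$.

Two bodies with different outputs are both marked with probability $\rho^2$, and their hubs are uniform and independent of each other and of the marks.
For each body in the ball, condition on its hub and apply Lemma~\ref{lem:congestion} to each point of its route.
The probability that some marked body in the ball has a route that is not private is then at most
\[
n^{42}\cdot\rho^2\cdot2n\cdot4n^4\le8n^{-13}.
\]
So the class fails to serve the body with probability at most $3n^{-12}$.
The classes are independent, so at least half of them fail with probability at most
\[
2^R(3n^{-12})^{R/2}\le n^{-11R/2}\le2^{-1.1n}.
\]
A union bound over the $2^n$ bodies completes the proof.
\end{proof}

\subsection{The Machine}

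If $\Ptime=\NP$, a machine can find good seeds and recognize the private routes.

\begin{theorem}[One large component; previewed in Theorem~\ref{thm:preview-easy}]\label{thm:easy}
If $\Ptime=\NP$, there is a machine $V$ satisfying the reference conditions with $\Conn(V)\in\Ptime$.
For all large $N$ and all $t<2^{N-2}$, each fiber $\mathcal F_V(x,N,t)$ has at most one component with $2N^{42}$ or more vertices.
\end{theorem}

\begin{proof}
\emph{Computing the routes.}
Largeness and balls are computable in time polynomial in $T_j$.
With $T_j$ in unary, privacy is a $\mathsf{coNP}$ property, and goodness of a seed lies in the polynomial hierarchy.
Since $\Ptime=\NP$, prefix search finds the lexicographically first good seed of stage $j$ in time polynomial in $T_j$.

With these seeds, put $\psi_j(r)=f_j(z)$ if $r$ lies on the private route of an active body $z$ in a class of stage $j$.
Routes of different classes are disjoint, so privacy makes this partial function well defined.
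Different stages have disjoint domains, and $\psi_j$ is empty for $j\ge\lceil\log n\rceil$.
Another prefix search computes $\psi_j(r)$, or finds it undefined, in time polynomial in $T_j$.

\emph{Outputs and halting times.}
Call a body even or odd according to its Hamming weight.
The \emph{simulating programs} are all $00z$, the programs $01z$ with $z$ even, and the programs $10z$ with $z$ odd.
The remaining programs are \emph{routers}.
The machine $V$ runs through the stages $j=0,1,\ldots$.
A simulating program with body $z$ stops at the first stage for which $U(z)$ halts within $T_j$ steps, and returns that result.
A router with body $r$ stops at the stage where $\psi_j(r)$ is defined, if there is one, and prints that value.

Each stage runs in parallel with a timer that depends only on $n$ and $j$ and outlasts all computation and printing of the stage.
The machine halts only when a timer ends.
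Thus all programs of length $n+2$ that stop at stage $j$ halt at one time $\theta_j$, with $T_j\le\theta_j\le T_j^{O(1)}$.
For bodies of length at most $n_0$, mode $00$ simulates $U$ directly; all other short programs diverge.

If $U(z)$ halts in $T$ steps, its stage satisfies $T_j\le\max\{n,T^2\}$.
Hence $V$ is adjunction-universal with the codes $00\enc M_U$.
By Fact~\ref{fact:source}, we may take it to satisfy the reference conditions.

\emph{The components.}
Fix $x$ and $t<2^n$ with a nonempty fiber, and let $j$ be the last stage with $\theta_j\le t$.
Then $T_j<2^n$, so $j<\lceil\log n\rceil$.
The fiber consists of the simulating programs with $f_j(z)=x$ and the routers with $\psi_i(r)=x$ for some $i\le j$.

The two simulating programs with one body are adjacent, and so are the two routers with one body.
The simulating programs over one component of $\mathcal F_U(x,n,T_j)$ are connected through mode $00$.
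The routers over one private route are connected through mode $11$.
They are also attached to the active body $z$ of that route.
Indeed, $z$ and $z^\gamma$ have opposite parities, so in one of the modes $01$ and $10$ they give a simulating program and an adjacent router.

Any two $j$-large bodies with output $x$ are served by a common class, since each is served by a majority.
The two resulting private routes end at the same hub.
So all simulating programs with $j$-large bodies lie in one component of the fiber.
Every router of the fiber is attached to an $i$-large body with $i\le j$, which is also $j$-large, and hence lies in that component too.
Any other component consists of simulating programs whose bodies are not $j$-large.
Those bodies lie in a single component of $\mathcal F_U(x,n,T_j)$, so there are fewer than $2n^{42}$ such programs.

\emph{Deciding connectivity.}
First check that both endpoints are vertices of the fiber.
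If $n\le n_0$ or $t\ge2^n$, search the whole cube, which takes time polynomial in the query length.
Otherwise search from each endpoint until $2n^{42}$ vertices have been found.
If either search ends earlier, it has listed a whole component and decides the query.
If neither does, accept.
\end{proof}

This shows what an unconditional version of Theorem~\ref{thm:main} would have to prove.

\begin{corollary}[A barrier to unconditional hardness; previewed in Theorem~\ref{thm:preview-easy}]\label{cor:barrier}
Suppose that $\Conn(V)$ is $\PSPACE$-hard for every $V$ satisfying the reference conditions, even only under bounded-error randomized polynomial-time Turing reductions.
Then $\Ptime=\NP$ implies $\Ptime=\PSPACE$.
Moreover, the supposition is false relative to some oracle.
\end{corollary}

\begin{proof}
If $\Ptime=\NP$, the machine of Theorem~\ref{thm:easy} gives $\PSPACE\subseteq\mathsf{BPP}\subseteq\mathsf{PH}=\Ptime$.
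This argument and the proof of that theorem hold relative to any oracle.
Ko \cite{Ko89} constructs an oracle relative to which $\Ptime=\NP\ne\PSPACE$.
\end{proof}

\end{document}
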